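\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lm}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\RR}{{\mathbb{R}}}

\title{\LARGE \bf Guarding a Rigidly Moving Target with Attached Defenders:\\ The Exact Value Above a Speed Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a differential game in which Defenders ride on a moving deck and guard a closed subset of it, the Target, against one Attacker. The payoff is the miss distance when the Attacker arrives. Das and Shishika solved this game for one Defender on a line segment in uniform translation. We solve it in every dimension, for any number of Defenders with different speeds and reaches, and for any rigid motion known in advance, including rotation and acceleration. We assume that the deck is a compact CAT(0) space, such as a convex set or a simple polygon, and that every Defender's speed meets a threshold. On a convex deck it suffices that $s\ge v_A+v_T$, where $s$ is the Defender's speed and $v_A,v_T$ bound the speeds of the Attacker and the Target. If a convex deck translates uniformly at an angle $\psi$ to itself, $s\ge(v_A+v_T)\sqrt{v_A/(v_A+v_T\sin^2\psi)}$ suffices. The Value is then a single maximum over the Target, and the Defenders' strategies are Lipschitz extensions in space-time. For convex decks of dimension at least two, the second bound is sharp for every uniform translation, and the first is sharp for every $C^1$ motion within the deck's own affine hull. Below these bounds there are Targets on which every straight attack fails but a feint succeeds.
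\end{abstract}

\section{INTRODUCTION}
Pursuit-evasion games provide worst-case guarantees for the protection of vehicles and sites. When the protected object is a ship or a convoy, the defense is often carried on board. A Defender then has a speed limit relative to its carrier, while the Attacker has one relative to the ground.

The Target Guarding problem goes back to Isaacs \cite{Isaacs}, who analyzed it through the set of points that the Attacker can reach first. For stationary Targets and faster Defenders this method is well developed. Dorothy et al.\ \cite{Dorothy} confine the Attacker to any neighborhood of its initial Apollonius circle. Huang et al.\ \cite{Huang} confine it to its initial dominance region with a non-anticipative strategy, allowing a positive capture radius, and show that this can fail among obstacles. Heterogeneous teams guarding convex Targets are treated in \cite{Yan,Ivanov}. In perimeter-defense games \cite{Perimeter}, the Defenders are restricted to the boundary of a stationary region.

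Das and Shishika \cite{DS} introduced the game with an attached Defender. Their Target is a planar segment that slides along itself at a constant speed $v_T$, and their single Defender has unit speed. Their main theorem \cite[Thm.~2]{DS} gives the Value and the equilibrium strategies when the Attacker's speed satisfies $v_T<v_A<1-v_T$. Das, Dorothy, Bell and Shishika \cite{DDBS} treat other directions of translation, and add a game of degree for the Defender-winning states. Both papers concern one Defender, a segment and a constant velocity. Other shapes, other motions and teams are posed as open directions in \cite{DS}.

This paper addresses those three directions together, for one Attacker and the miss-distance payoff of \cite{DS}. Two difficulties appear. On a segment the Defender only has to choose between left and right, whereas on a two-dimensional deck it must cover a continuum of aim points at once. Moreover, the motion of the deck affects only one side, so the Apollonius circle no longer describes the race.

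We obtain:
(i) the Value and a saddle point for any closed Target on a compact CAT(0) deck in known rigid motion, for any team whose speeds meet a threshold (Theorem~\ref{th:main});
(ii) explicit state feedback strategies when the deck and Target are convex, the translation is uniform, $v_A>v_T$, and the speed bound is strict (Theorem~\ref{th:feedback}), which contain those of \cite{DS}; and
(iii) a converse for convex decks of dimension at least two, which identifies the exact threshold for uniform translations and for $C^1$ motions within the deck's affine hull (Theorem~\ref{th:sharp} and Corollary~\ref{cor}).

Several ingredients are borrowed. The candidate Value is a programmed maximin in the sense of \cite{KS}, and for a stationary convex deck it expresses the familiar dominance criterion. Guarding a set by following a Lipschitz ``shadow'' of the opponent is a standard device in cops and robbers \cite{AF,IMW}. CAT(0) geometry was applied to pursuit in \cite{ABG}. The extension theorem that we use is due to Kirszbraun \cite{Kirszbraun} and to Lang and Schroeder \cite{LS}. The step that makes these tools apply to a moving deck is the choice of a Euclidean norm on space-time in Section~\ref{sec:geom}.

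\section{PROBLEM FORMULATION}
The deck is a set $K\subset\RR^n$, described in its own moving frame. Let $\rho(p,q)$ be the length of a shortest path from $p$ to $q$ in $K$. The Target is a nonempty closed set $T\subset K$, possibly all of $K$. At time $t$, the point $p$ has inertial position
\begin{equation}
g_t(p)=O(t)p+b(t),
\end{equation}
where $O(t)$ is a rotation. All players know the motion $t\mapsto g_t$.

The Attacker follows any path $a(t)$ in the inertial frame with $|\dot a|\le v_A$, where $v_A>0$. It starts from $a_0\notin g_0(T)$, and the deck does not obstruct it. Defender $i\in\{1,\dots,N\}$ has position $d_i(t)\in K$ in the moving frame, maximum speed $s_i>0$ and reach $r_i\ge0$. Thus
\begin{equation}
\rho(d_i(t),d_i(t'))\le s_i|t-t'|.
\end{equation}

We make three assumptions:
\begin{itemize}\setlength{\itemindent}{1em}
\item[\textbf{A1})] $(K,\rho)$ is a compact CAT(0) space.
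\item[\textbf{A2})] $|g_t(p)-g_{t'}(p)|\le v_T|t-t'|$ for all $p\in T$ and $t,t'\ge0$.
\item[\textbf{A3})] $s_i\ge s_*$ for all $i$, where $s_*$ is defined in \eqref{eq:sstar} below.
\end{itemize}
A geodesic space is CAT(0) if two points on a geodesic triangle are never farther apart than the corresponding points on the Euclidean triangle with the same side lengths \cite{BH}. Compact convex sets, simple planar polygons and finite trees are examples. For a convex deck, (A3) holds whenever $s_i\ge v_A+v_T$ (Lemma~\ref{lm:threshold}). We do not assume $v_A>v_T$ except where stated.

\subsection{Game of Degree}
Play stops at the first time $t_f$ at which $a(t_f)=g_{t_f}(p_f)$ for some $p_f\in T$. The Attacker maximizes, and the Defenders minimize,
\begin{equation}\label{eq:payoff}
J=\min_i\big(\rho(p_f,d_i(t_f))-r_i\big)_+,
\end{equation}
where $u_+=\max\{u,0\}$. We set $J=0$ if the Target is never reached. The Attacker wins the \emph{Game of Kind} if $J>0$.

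A Defender strategy is \emph{non-anticipative} if the Defenders' positions up to time $t$ depend only on the Attacker's path up to time $t$. We call a number $V$ the \emph{Value} if both of the following hold:
\begin{itemize}
\item some non-anticipative strategy gives $J\le V$ against every Attacker path;
\item some Attacker path gives $J\ge V$ against all Defender paths.
\end{itemize}
Such a strategy and path form a saddle point.

The earliest time at which the Attacker can meet the point $p\in T$ is
\begin{equation}
\tau(p)=\min\{t\ge0:\ |g_t(p)-a_0|\le v_At\},
\end{equation}
with $\tau(p)=\infty$ if there is no such time. Our candidate for the Value is
\begin{align}
V&=\Big(\max_{p\in T}\ \min_i f_i(p)\Big)_+,\label{eq:V}\\
f_i(p)&=\rho(p,d_i(0))-r_i-s_i\tau(p).\nonumber
\end{align}
The set of pairs $(p,t)$ with $|g_t(p)-a_0|\le v_At$ is closed. Hence $\tau$ is lower semicontinuous, and the maximum is attained (it may be $-\infty$). Formula \eqref{eq:V} is what the Defenders could achieve if the Attacker announced its aim point. We will show that they can achieve it without the announcement.

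\section{SPACE-TIME GEOMETRY}\label{sec:geom}
\subsection{A Norm Adapted to the Two Speeds}
Put $c=v_A+v_T$. For an event $(t,x)\in\RR\times\RR^n$, define
\begin{equation}\label{eq:norm}
\|(t,x)\|^2=\frac1c\Big(v_Tt^2+\frac{|x|^2}{v_A}\Big).
\end{equation}
This is a Euclidean norm. If $v_T=0$, we identify events that have the same $x$.

\begin{lm}\label{lm:norm}
The following hold, the last one under (A2).
\begin{enumerate}
\item[(i)] $|x|+v_T|t|\le c\,\|(t,x)\|$.
\item[(ii)] If $|x|\le v_A|t|$, then $\|(t,x)\|\le|t|$.
\item[(iii)] If $p\in T$ and $\tau(p)\le t<\infty$, then $\|(t,g_t(p)-a_0)\|\ge\tau(p)$.
\end{enumerate}
\end{lm}
\begin{proof}
By the Cauchy--Schwarz inequality,
\[
(|x|+v_T|t|)^2\le(v_A+v_T)\big(|x|^2/v_A+v_Tt^2\big),
\]
which is (i). Part (ii) follows by substitution in \eqref{eq:norm}. For (iii), write $\tau=\tau(p)$. Minimality and continuity give $|g_\tau(p)-a_0|=v_A\tau$. By (A2),
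\[
|g_t(p)-a_0|+v_Tt\ge v_A\tau-v_T(t-\tau)+v_Tt=c\tau .
\]
Now apply (i).
\end{proof}

By (ii), the Attacker travels through space-time at speed at most one. By (iii), every event at which it can meet $p$ is at distance at least $\tau(p)$ from its initial event, however the deck moves.

\subsection{The Speed Threshold}
Let $s_*\in[0,\infty]$ be the least constant such that
\begin{equation}\label{eq:sstar}
\rho(p,q)\le s_*\,\|(t-t',\,g_t(p)-g_{t'}(q))\|
\end{equation}
for all $p,q\in T$ and $t,t'\ge0$.

We write a uniform translation as $g_t(p)=p-v_Tte$, where $e$ is a unit vector. For $x\in\RR^n$, put $x_\parallel=e\cdot x$, $x_\perp=x-x_\parallel e$, and
\begin{equation}
|x|_e^2=\frac{x_\parallel^2}{c^2}+\frac{|x_\perp|^2}{v_Ac}.
\end{equation}
For a convex deck, let $E$ be the linear subspace parallel to its affine hull, and let $\psi\in[0,\pi/2]$ be the angle between $e$ and $E$. Define
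\begin{equation}\label{eq:sigma}
\sigma(v_T,\psi)=(v_A+v_T)\sqrt{\frac{v_A}{v_A+v_T\sin^2\psi}} .
\end{equation}
A unit vector at angle $\phi$ to $e$ has $|\cdot|_e^2=(v_A+v_T\sin^2\phi)/(v_Ac^2)$. Therefore
\begin{equation}\label{eq:onE}
|z|\le\sigma(v_T,\psi)\,|z|_e\qquad(z\in E),
\end{equation}
with equality when $z$ makes the angle $\psi$ with $e$.

\begin{lm}\label{lm:threshold}
(i) If (A2) holds and $\rho(p,q)\le\kappa|p-q|$ on $T$, then $s_*\le\kappa(v_A+v_T)$. For a convex deck one can take $\kappa=1$.

(ii) For a convex deck in uniform translation, $s_*\le\sigma(v_T,\psi)$.
\end{lm}
\begin{proof}
(i) Rigidity and (A2) give
\[
|p-q|=|g_t(p)-g_t(q)|\le|g_t(p)-g_{t'}(q)|+v_T|t-t'|.
\]
Lemma~\ref{lm:norm}(i) completes the estimate.

(ii) Let $z=p-q$ and $u=t-t'$. The square of the norm in \eqref{eq:sstar} is
\[
\frac1c\Big(v_Tu^2+\frac{(z_\parallel-v_Tu)^2+|z_\perp|^2}{v_A}\Big).
\]
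Its minimum over $u$ is attained at $u=z_\parallel/c$ and equals $|z|_e^2$. Now use \eqref{eq:onE}.
\end{proof}

\subsection{Lipschitz Maps into the Deck}
We use the following case of \cite[Thm.~A]{LS}.

\smallskip\noindent\textbf{Extension theorem.} \emph{Every $s$-Lipschitz map from a subset of a Euclidean space into a complete CAT(0) space extends to an $s$-Lipschitz map on the whole Euclidean space.}\smallskip

For a convex deck this is Kirszbraun's theorem \cite{Kirszbraun} followed by the nearest-point projection. In that case an explicit formula for the extension is available \cite{ALM}. To allow a positive miss distance, we also need the usual shrinkage map.

\begin{lm}\label{lm:shrink}
Assume (A1), and fix $o\in K$ and $R\ge0$. Let $S(p)$ be the point on the geodesic from $o$ to $p$ at distance $(\rho(o,p)-R)_+$ from $o$. Then $\rho(S(p),p)\le R$, and $S$ is $1$-Lipschitz.
\end{lm}
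\begin{proof}
The first claim is immediate. Take the Euclidean comparison triangle of $o,p,q$, and let $\phi$ be its angle at $o$. Points at distances $u$ and $u'$ from $o$ along the two adjacent sides have squared distance
\[
(u-u')^2+2uu'(1-\cos\phi).
\]
For $u=\rho(o,p)$ and $u'=\rho(o,q)$ this is $\rho(p,q)^2$. Neither term increases when $u,u'$ are replaced by $(u-R)_+,(u'-R)_+$. By (A1), the resulting expression is at least $\rho(S(p),S(q))^2$.
\end{proof}

\section{RIGIDLY MOVING TARGET}
We can now solve the general game.

\begin{theorem}[Rigidly Moving Target]\label{th:main}
Under (A1)--(A3), the Value of the game is the number $V$ in \eqref{eq:V}.

If $V>0$, it is optimal for the Attacker to choose a maximizer $p^*$ in \eqref{eq:V} and move straight to $g_{\tau(p^*)}(p^*)$ at full speed. For every initial state, the Defenders have optimal strategies of the form
\begin{equation}\label{eq:G}
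d_i(t)=G_i(t,a(t)),
\end{equation}
where $G_i:\RR\times\RR^n\to K$ is $s_i$-Lipschitz for the norm \eqref{eq:norm}.
\end{theorem}

\begin{proof}
\emph{The Defenders' guarantee.}
By \eqref{eq:V}, the sets
\[
T_i=\{p\in T:\ f_i(p)\le V\}
\]
cover $T$. Let $S_i$ be the map of Lemma~\ref{lm:shrink} with $o=d_i(0)$ and $R=r_i+V$. We first prescribe $G_i$ on a set of events:
\begin{align*}
G_i(0,a_0)&=d_i(0),\\
G_i(t,g_t(p))&=S_i(p)\qquad(p\in T_i,\ \tau(p)\le t<\infty).
\end{align*}
For two events of the second kind, Lemma~\ref{lm:shrink} and (A3) give
\begin{align*}
\rho(S_i(p),S_i(q))&\le\rho(p,q)\\
&\le s_i\|(t-t',g_t(p)-g_{t'}(q))\|.
\end{align*}
For the initial event and an event of the second kind, $f_i(p)\le V$ and Lemma~\ref{lm:norm}(iii) give
\begin{align*}
\rho(d_i(0),S_i(p))&=\big(\rho(d_i(0),p)-r_i-V\big)_+\\
&\le s_i\tau(p)\le s_i\|(t,g_t(p)-a_0)\|.
\end{align*}
So the prescription is consistent and $s_i$-Lipschitz. By the extension theorem, it extends to an $s_i$-Lipschitz map on all of space-time.

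Let $a(\cdot)$ be any Attacker path. By Lemma~\ref{lm:norm}(ii), the path \eqref{eq:G} has speed at most $s_i$. It starts at $d_i(0)$, stays in $K$, and is non-anticipative. If the Target is never reached, then $J=0\le V$. Otherwise $a(t_f)=g_{t_f}(p_f)$, so $\tau(p_f)\le t_f$. Choose $i$ with $p_f\in T_i$. Then $d_i(t_f)=S_i(p_f)$, which is within $r_i+V$ of $p_f$. Hence $J\le V$.

\emph{The Attacker's guarantee.}
There is nothing to prove if $V=0$. If $V>0$, then $\tau^*=\tau(p^*)$ is finite. The straight run meets the Target for the first time at some $t_f\le\tau^*$, at a point $p_f$ that may differ from $p^*$. The events $(t_f,g_{t_f}(p_f))$ and $(\tau^*,g_{\tau^*}(p^*))$ both lie on this run. By \eqref{eq:sstar}, (A3) and Lemma~\ref{lm:norm}(ii),
\[
\rho(p_f,p^*)\le s_i(\tau^*-t_f)\quad\text{for every }i.
\]
Whatever Defender $i$ does, we therefore have
\begin{align*}
\rho(p_f,d_i(t_f))&\ge\rho(p^*,d_i(0))-s_it_f-s_i(\tau^*-t_f)\\
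&=f_i(p^*)+r_i\ \ge\ V+r_i .
\end{align*}
Hence $J\ge V$.
\end{proof}

The theorem also settles the \emph{Game of Kind}. Under (A1)--(A3), the Defenders win exactly when every $p\in T$ satisfies
\begin{equation}
\rho(p,d_i(0))\le r_i+s_i\tau(p)\quad\text{for some }i.
\end{equation}
The Barrier is the boundary of this set of initial states.

Defender $i$ needs no information about its teammates other than the number $V$. The strategy also tolerates delay. If the Attacker is observed with a delay $\delta$, Defender $i$ can evaluate \eqref{eq:G} at time $(t-\delta)_+$. This displaces it by at most $s_i\delta$, so $J\le V+\delta\max_is_i$.

\section{TRANSLATING CONVEX TARGET}
For a convex Target in uniform translation, the extension can be replaced by a simple feedback law. The Attacker's position in the moving frame is $\hat a=a+v_Tte$. Its velocity ranges over the ball $W$ with center $v_Te$ and radius $v_A$. We have $\tau(p)=\theta(p-\hat a(0))$, where
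\[
\theta(x)=\min\{t\ge0:\ x\in tW\}.
\]
Solving the quadratic equation $|x-v_T\theta e|=v_A\theta$ yields
\begin{equation}\label{eq:theta}
\theta(x)=\frac{|x|^2}{v_Tx_\parallel+\sqrt{v_A^2|x|^2-v_T^2|x_\perp|^2}} .
\end{equation}
For all speeds, this formula is valid and smooth near the ray $\{\lambda e:\lambda>0\}$. If $v_A>v_T$, it is valid and smooth for all $x\ne0$. In that case $\theta$ is the gauge of a convex neighborhood of the origin, so it is sublinear and Lipschitz.

\begin{lm}\label{lm:identity}
Wherever $\theta$ is finite, $\theta(x)\ge x_\parallel/c$ and
\begin{equation}\label{eq:identity}
\theta(x)^2=|x|_e^2+\frac{v_T}{v_A}\Big(\theta(x)-\frac{x_\parallel}{c}\Big)^2 .
\end{equation}
\end{lm}
\begin{proof}
The equation $|x-v_T\theta e|=v_A\theta$ gives $x_\parallel\le c\theta$ and
\[
|x_\perp|^2=(c\theta-x_\parallel)\big((v_A-v_T)\theta+x_\parallel\big).
\]
Consequently
\[
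\theta^2-|x|_e^2=\Big(\theta-\frac{x_\parallel}{c}\Big)\Big(\theta+\frac{x_\parallel}{c}-\frac{(v_A-v_T)\theta+x_\parallel}{v_A}\Big).
\]
The last factor equals $(v_T/v_A)(\theta-x_\parallel/c)$.
\end{proof}

In the next theorem, $V$ and
\[
f_i(p)=|p-d_i|-r_i-s_i\theta(p-\hat a)
\]
are evaluated at the current state $(\hat a,d_1,\dots,d_N)$.

\begin{theorem}[Translating Convex Target]\label{th:feedback}
Let $K$ and $T$ be compact and convex, and let the motion be a uniform translation. Suppose that $v_A>v_T$ and $s_i>\sigma(v_T,\psi)$ for all $i$.
\begin{enumerate}
\item[(i)] At each state with $V>0$, the maximizer $p^*$ is unique. It depends continuously on the state.
\item[(ii)] While $V>0$, the feedback law
\begin{equation}\label{eq:fb}
\dot d_i=s_i\frac{p^*-d_i}{|p^*-d_i|}
\end{equation}
keeps $V$ non-increasing against every Attacker path. It is therefore optimal, provided the Defenders switch to Theorem~\ref{th:main} if $V$ reaches zero. If the Attacker runs straight to the initial $p^*$ at full speed, then $p^*$ stays constant.
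\item[(iii)] Some subteam of at most $\dim T+1$ Defenders has the same Value as the whole team.
\end{enumerate}
\end{theorem}

\begin{proof}
For $\lambda\ge0$, set
\[
Q_i(p)=\big(s_i\theta(p-\hat a)+r_i+\lambda\big)^2-|p-d_i|^2 .
\]
Then $Q_i(p)$ has the same sign as $\lambda-f_i(p)$. By Lemma~\ref{lm:identity}, $Q_i$ is the sum of
\[
s_i^2|p-\hat a|_e^2-|p-d_i|^2
\]
and a convex function. Here we use that $\theta$ is convex and that the square of a nonnegative convex function is convex. The displayed quadratic is strictly convex along $E$, by \eqref{eq:onE} and $s_i>\sigma$. So $Q_i$ is strictly convex on $T$.

(i) Take $\lambda=V$. Two distinct maximizers would both satisfy $Q_i\le0$ for all $i$. Their midpoint would satisfy $Q_i<0$, that is, $f_i>V$, for all $i$. This contradicts the definition of $V$. Continuity follows from uniqueness and the compactness of $T$.

(ii) The argument for (i) allows any $d_i\in\RR^n$. Also $p^*\ne d_i$, because $f_i(p^*)>0$. Thus \eqref{eq:fb} has a continuous right-hand side, and solutions exist for every Attacker path. They remain in $K$, since moving toward a point of a convex set does not increase the distance to that set.

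Along any solution, $V(t)$ is Lipschitz. Fix $t<t_f$ at which $V>0$ and both $V$ and $\hat a$ are differentiable. Let $p_\delta$ be the maximizer at time $t+\delta$, so that $p_\delta\to p^*$ as $\delta\downarrow0$. Since $p^*\ne\hat a$ and $p^*\ne d_i$, each $f_i$ is continuously differentiable in $(p,\hat a,d_i)$ near the current point. Hence
\begin{multline*}
f_i(p_\delta;t+\delta)-f_i(p_\delta;t)\\
=\delta s_i\big(\nabla\theta(p^*-\hat a)\cdot\dot{\hat a}-1\big)+o(\delta).
\end{multline*}
Sublinearity gives $\nabla\theta(x)\cdot w\le\theta(w)\le1$ for $w\in W$. It follows that
\[
V(t+\delta)\le\min_if_i(p_\delta;t)+o(\delta)\le V(t)+o(\delta).
\]
So $\dot V\le0$ almost everywhere. At the terminal time, the choice $p=p_f$ in \eqref{eq:V} shows that $J\le V(t_f)$.

If the Attacker runs to $p^*(0)$ at full speed, then $\theta(p^*(0)-\hat a)$ decreases at unit rate. No $f_i(p^*(0))$ can then decrease. As $V$ does not increase, $p^*(0)$ remains the maximizer.

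(iii) For $\lambda>V$, the convex sets $\{p\in T:f_i(p)\ge\lambda\}$ have no common point. By Helly's theorem, at most $\dim T+1$ of them already have no common point. The corresponding subteam has Value less than $\lambda$. There are finitely many subteams, and none has Value below $V$. Letting $\lambda\downarrow V$ proves the claim.
\end{proof}

\section{SHARPNESS OF THE SPEED THRESHOLD}
On a convex deck of dimension at least two, \eqref{eq:V} can fail as soon as a Defender is slower than \eqref{eq:sigma}. The Attacker exploits this by first heading between two aim points and only later choosing one of them. A game that starts at time $t_0$ is defined by shifting the clock.

\begin{theorem}[Failure Below the Threshold]\label{th:sharp}
Let $K$ be compact and convex with $\dim K\ge2$, and let the motion be $C^1$ in time. Suppose that, at time $t_0$, some point $p_0\in K$ has speed $v$ and its velocity makes an angle $\psi$ with the deck. Consider one Defender with zero reach and speed
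\[
s<\sigma(v,\psi).
\]
Then there are a triangle $T\subset K$ and initial positions at time $t_0$ for which \eqref{eq:V} equals zero, yet the Attacker can force $J$ to be at least a fixed positive constant against every non-anticipative strategy. The same is true if the deck is reduced to $T$.
\end{theorem}

\begin{proof}
The quantity $\sigma$ depends continuously on the velocity vector, and it equals $v_A$ when $v=0$. We may therefore assume that $p_0$ is in the relative interior of $K$. We take it as the origin of the moving frame. Steps 1--3 treat a uniform translation with $v_T=v$ and let the Defender move anywhere in $E$. Step 4 transfers the construction to the given deck and motion.

\emph{Step 1: the configuration.}
Choose orthonormal vectors $\xi,\eta\in E$ with $e\cdot\xi=\cos\psi$ and $e\cdot\eta=0$. Put
\[
\beta=\frac{\cos\psi}{c},\qquad\gamma=1-\frac{s^2}{\sigma^2}\in(0,1).
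\]
Since $\beta\le|\xi|_e=1/\sigma$, we have $1-s^2\beta^2\ge\gamma$. For real $\lambda,u,z$,
\begin{equation}\label{eq:expand}
|\lambda ce+u\xi+z\eta|_e^2=\lambda^2+2\lambda\beta u+\frac{u^2}{\sigma^2}+\frac{z^2}{v_Ac}.
\end{equation}
For small $\varepsilon>0$, define $h>0$ by $h^2=s^2(1-s^2\beta^2)-\gamma\varepsilon^2$, and set
\[
\hat a_0=-ce,\qquad p_\pm=\pm\varepsilon\xi,\qquad d_0=-s^2\beta\xi-h\eta .
\]
Then $|d_0|^2=s^2-\gamma\varepsilon^2$. Let $T$ be the triangle with vertices $p_+,p_-,d_0$. It lies in the half-space $\eta\cdot x\le0$ and meets the boundary of that half-space only in $[p_-,p_+]$. In particular, $\hat a_0\notin T$ when $\varepsilon<c$.

\emph{Step 2: the formula gives zero.}
A point of $T$ can be written as
\[
p=(1-\nu)u_0\xi+\nu d_0=u\xi-\nu h\eta,
\]
with $|u_0|\le\varepsilon$ and $0\le\nu\le1$. By convexity, $u^2\le(1-\nu)\varepsilon^2+\nu s^4\beta^2$. Lemma~\ref{lm:identity} and \eqref{eq:expand} give
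\[
s^2\theta(p-\hat a_0)^2\ge s^2+2s^2\beta u+(1-\gamma)u^2,
\]
which is also true if $\theta$ is infinite. On the other hand,
\begin{align*}
|p-d_0|^2&\le(u+s^2\beta)^2+(1-\nu)h^2\\
&=s^2+2s^2\beta u+u^2-\gamma\varepsilon^2-\nu h^2 .
\end{align*}
The difference of the two right-hand sides is
\begin{align*}
\gamma(\varepsilon^2-u^2)+\nu h^2&\ge\nu s^2(1-s^2\beta^2-\gamma s^2\beta^2)\\
&\ge\nu s^2\gamma(1-s^2\beta^2)\ \ge\ 0 .
\end{align*}
Thus
\begin{equation}\label{eq:covered}
|p-d_0|\le s\,\theta(p-\hat a_0)\qquad(p\in T),
\end{equation}
and \eqref{eq:V} is zero.

\emph{Step 3: the feint.}
Let $\hat a_1=\hat a_0/2+\zeta\eta$ and $t_1=\theta(\hat a_1-\hat a_0)$. We claim that, for suitable small $\varepsilon,\zeta,\mu>0$, we have $|d_0|>st_1$ and
\begin{equation}\label{eq:feint}
(|d_0|-st_1)^2+\varepsilon^2>\frac12\sum_\pm\big(s\,\theta(p_\pm-\hat a_1)+\mu\big)^2 .
\end{equation}
First take $\zeta=\mu=0$, so that $t_1=1/2$. The left side is
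\[
s^2/4+(1-\gamma/2)\varepsilon^2+O(\varepsilon^4).
\]
Near $ce/2$, the function $\theta(x)-x_\parallel/c$ is smooth and nonnegative, and it vanishes at $ce/2$. It is therefore $O(\varepsilon^2)$ at $p_\pm-\hat a_1$. By \eqref{eq:identity} and \eqref{eq:expand}, the right side is
\[
s^2/4+(1-\gamma)\varepsilon^2+O(\varepsilon^4).
\]
Both strict inequalities hold for small $\varepsilon$. Fix such an $\varepsilon$. By continuity, they persist for small positive $\zeta$ and $\mu$.

The Attacker moves straight to $\hat a_1$, taking time $t_1$, and observes the Defender's position $d'$. Since $|d'|\ge|d_0|-st_1$, the quantity
\[
\frac12\sum_\pm|p_\pm-d'|^2=|d'|^2+\varepsilon^2
\]
exceeds the right side of \eqref{eq:feint}. For at least one sign, then,
\[
|p_\pm-d'|>s\,\theta(p_\pm-\hat a_1)+\mu .
\]
The Attacker moves straight to that vertex in time $\theta(p_\pm-\hat a_1)$. We have $\eta\cdot\hat a>0$ at all intermediate times of this two-leg path, so it does not meet $T$ earlier. Hence $J\ge\mu$. The two possible paths agree up to time $t_1$, so a non-anticipative strategy produces the same $d'$ for both.

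\emph{Step 4: general motions.}
At time $t$ and position $\hat a$, the Attacker's admissible velocities in the moving frame form a ball of radius $v_A$ centered at
\[
w(t,\hat a)=-O(t)^\top\partial_tg_t(\hat a).
\]
The field $w$ is continuous. Choose $e$ so that $w(t_0,p_0)=ve$. For $0<\alpha<v_A$, let $W^\pm$ and $\theta^\pm$ be defined using the speeds $v_A\pm\alpha$. On some neighborhood $U$ of $(t_0,p_0)$, the admissible ball contains $W^-$ and is contained in $W^+$.

Build the configuration of Step 1 and the point $\hat a_1$ with speed $v_A+\alpha$, keeping $\varepsilon,\zeta,\mu$ fixed. For small $\alpha$, Step 2 gives \eqref{eq:covered} with $\theta^+$. By continuity in $\alpha$, the strict inequalities of Step 3 hold with $\theta^-$ in place of $\theta$, including in the definition of $t_1$.

Fix this $\alpha$, and shrink all lengths and times about $(t_0,p_0)$ by a factor $\ell>0$. The functions $\theta^\pm$ are homogeneous, so the inequalities are preserved with $\ell\mu$ in place of $\mu$. For small $\ell$, we have $T\subset K$. Moreover, every Attacker path from $\hat a_0$ stays in $U$ for the duration of the feint and for the time $\operatorname{diam}(T)/s$. For $p\in T$ we obtain
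\[
\tau(p)\ge\min\Big\{\theta^+(p-\hat a_0),\frac{\operatorname{diam}T}{s}\Big\}\ge\frac{|p-d_0|}{s},
\]
so \eqref{eq:V} is zero. The feint uses velocities in $W^-$, so it is admissible and forces $J\ge\ell\mu$. Finally, $d_0\in T$, and restricting the Defender to $T$ affects neither conclusion.
\end{proof}

Theorems~\ref{th:main} and \ref{th:sharp}, together with Lemma~\ref{lm:threshold}, determine the threshold in two cases. In the second case below, every velocity has $\psi=0$.

\begin{cor}\label{cor}
Let $K$ be compact and convex with $\dim K\ge2$, and fix $s>0$. Consider the statement that \eqref{eq:V} is the Value for every Target, every team with all speeds at least $s$, and all initial times and positions.
\begin{enumerate}
\item[(i)] For a uniform translation, the statement holds if and only if $s\ge\sigma(v_T,\psi)$.
\item[(ii)] Suppose that the motion is $C^1$ and keeps the affine hull of the deck fixed, which is automatic if $\dim K=n$. Let $v_T$ be the supremum of the speeds of the points of $K$. Then the statement holds if and only if $s\ge v_A+v_T$.
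\end{enumerate}
\end{cor}

\section{EXAMPLES}
\subsection{Translating Line}
Take $K=T=[0,L]\times\{0\}$, $e=(-1,0)$, and one Defender with $s_1=1$ and $r_1=0$. Here $\sigma=v_A+v_T$, so the speed conditions of Theorem~\ref{th:feedback} are exactly those of \cite{DS}.

Identify points of $K$ with their first coordinate. Let $\lambda=\pm1$ indicate the side of the Defender on which the Attacker lies. The Attacker's horizontal speed in the moving frame is less than one, so points on the other side have $f_1\le0$. Hence
\[
V=\max_{0\le p\le L}\big(\lambda(p-d_1)-\theta(p-\hat a)\big)_+ .
\]
The expression in parentheses is concave in $p$. If $\phi_A$ is the inertial heading that reaches $p$, then
\[
\frac{\partial\theta}{\partial p}=\frac{\cos\phi_A}{v_A-v_T\cos\phi_A}.
\]
The stationary point therefore has $\cos\phi_A=\lambda v_A/(1+\lambda v_T)$. If this point lies outside the segment, the maximum is at the endpoint nearest to it. These are the two regimes of \cite[Thm.~2]{DS}.

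For $v_A=0.6$, $v_T=0.35$, $L=1$, $d_1=0.5$ and $\hat a=(0,0.15)$, we find $p^*=0$ and $V=0.5-0.15/\sqrt{0.2375}\approx0.1922$. This is the number reported in \cite{DS}.

Theorem~\ref{th:sharp} does not apply to a segment. For a segment in oblique uniform translation, the setting of \cite{DDBS}, formula \eqref{eq:V} is also the Value whenever $s_i\ge v_A+v_T\cos\psi$ for all $i$. Indeed, the nearest-point projection of $\hat a$ onto $K$ then has speed at most $s_i$. Each Defender chases this projection at full speed and stays with it once they meet. At time $t_f$, its distance from $p_f$ is either zero or $|p_f-d_i(0)|-s_it_f$, so $J\le V$. The Attacker's part of the proof of Theorem~\ref{th:main} uses only $|p_f-p^*|\le s_i(\tau^*-t_f)$, which still holds.

\subsection{Plate Moving Along Its Normal}
Let a convex plate in $\RR^3$ move along its normal with $v_T=1$, and let $v_A=0.6$. The threshold is $\sqrt{v_A(v_A+v_T)}=\sqrt{0.96}$. Theorem~\ref{th:main} therefore solves the game for unit-speed Defenders, although both $v_A>v_T$ and $v_A+v_T<1$ fail.

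\subsection{Turning Nonconvex Deck}
Let $K$ be a square with a smaller square removed from one corner. A shortest path in $K$ is either straight or consists of two segments meeting at an angle of at least $\pi/2$. So we may take $\kappa=\sqrt2$. Suppose that $K$ lies within distance $L$ of a reference point whose speed is at most $u$, and that it turns at a rate of at most $\omega$. For every such known motion, \eqref{eq:V} is the Value as soon as $s_i\ge\sqrt2\,(v_A+u+\omega L)$ for all $i$.

\section{CONCLUSIONS}
We determined the Value of the attached-Defender game on compact CAT(0) decks in known rigid motion, for heterogeneous teams that meet a speed threshold. In a suitable Euclidean norm on space-time, the Defenders' task becomes a Lipschitz extension problem. For convex decks of dimension at least two, the threshold is exact for uniform translations and for $C^1$ motions within the deck's affine hull.

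We do not determine the Value in general below the threshold, nor the exact threshold for nonconvex decks or for plates that tumble out of their plane. Closed perimeters fall outside (A1). These cases, together with multiple Attackers and motions unknown to the Defenders, are not resolved here.

\end{document}
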